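\documentclass[final,3p,times,sort,compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{A Shortcut to Pleasure Island:\\ Counting Selfish Moves in the Constant Potts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many community detection methods relocate one node at a time until no node wishes to move. For the Constant Potts Model on $n$ nodes with resolution $\gamma=b/c$, Felipe, Avrachenkov and Menasch\'e proved that this takes $O(cn^2)$ moves. We revisit their theorem with two goals.
Simplicity: We derive it, with a better constant, from one displayed line that adds up the friends and strangers acquired along a run. This is the classical integrality argument with its potential functions removed.
Generality: A second short proof needs no lower bound on the gain of a move. It shows that only $O(n^2)$ moves can start from communities of any given size, which implies the theorem and a bound of $O(n^3)$ for every real $\gamma\in[0,1]$. With $K$ communities, a variant gives $O(Kn^2)$.
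\end{abstract}

\begin{keyword}
Community Detection \sep Constant Potts Model \sep Hedonic Games \sep Better-Response Dynamics
\end{keyword}

\end{frontmatter}

\section{Introduction}

Dividing a network into cohesive groups is a basic task of data analysis, and local search is a common way to carry it out. The first phase of the Leiden algorithm~\cite{leiden}, for instance, repeatedly transfers a single node to a community that suits it better. Under the Constant Potts Model (CPM)~\cite{cpm}, a node judges a community by two counts:
\begin{itemize}
\item its \emph{friends} (neighbors) there, each worth $1-\gamma$;
\item its \emph{strangers} (non-neighbors) there, each costing $\gamma$.
\end{itemize}
How many selfish moves can occur before every node is satisfied? The main theorem of Felipe, Avrachenkov and Menasch\'e~\cite[Theorem~1]{fam} answers $O(cn^2)$ when $\gamma=b/c$, with the explicit bound $2cn^2$. We approach it from two perspectives.

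\paragraph{\textbf{Budget perspective}}
Over an entire run, the movers cannot gain more friends on balance than the graph has edges. Nor can they shed more strangers than it has non-edges. The theorem is a weighted sum of these two facts.

\paragraph{\textbf{Size perspective}}
Moves can also be sorted by the size of the community being left. Each residue class of sizes modulo $c$ turns out to account for $O(n^2)$ moves. There are never more than $n$ sizes, so a large denominator does no harm.

\paragraph{\textbf{Contributions}}
\begin{itemize}
\item \textbf{A one-line count.} We prove the theorem for every graph, number of communities, initial partition and order of moves, with $c\binom n2$ in place of $2cn^2$ (Theorem~\ref{thm:main}). The proof uses only the definition of a move.
\item \textbf{Convergence without denominators.} An independent proof gives the same order of growth and covers irrational resolutions, a case left open in~\cite{fam} (Theorem~\ref{thm:size}). As a by-product, $O(n^2)$ moves suffice at every resolution when the number of communities is constant (Theorem~\ref{thm:K}).
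\end{itemize}

\paragraph{\textbf{Extent of the simplification}}
The first proof is simpler than that of~\cite{fam}, as it needs none of the preparatory results used there. Against the textbook argument for potential games with integer payoffs, its advantage is small: it saves defining and verifying a potential, but the principle is the same, and we claim no new idea for it. The second proof works by a different mechanism and proves more, at the price of a few more lines.

\paragraph{\textbf{Outline}}
Section~\ref{sec:background} reviews earlier arguments and fixes the model. Section~\ref{sec:analytical} contains the proofs, and Section~\ref{sec:conclusion} concludes. Sections~\ref{sec:model} and~\ref{sec:main} alone form a complete proof of the main theorem.

\section{Background and Literature Review}
\label{sec:background}

We first trace the ideas behind our proofs (Section~\ref{sec:literature}) and then describe the dynamics (Section~\ref{sec:model}). The works below are cited for credit, and no proof depends on them.

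\subsection{From Hedonic Games to Congestion Games}
\label{sec:literature}

\paragraph{\textbf{Potential arguments}}
Bogomolnaia and Jackson~\cite{bj} observed that selfish moves raise total welfare in symmetric additively separable hedonic games. These are therefore potential games in the sense of Monderer and Shapley~\cite{ms}. With integer weights, a pseudo-polynomial bound follows by a standard argument, whereas with general weights finding an equilibrium is PLS-complete~\cite{gs}. Avrachenkov, Kondratev and Mazalov~\cite{akm} applied such games to network partitioning.

The proof in~\cite{fam}, whose bound is reused in~\cite{ffm}, follows this tradition in four stages. It builds node, community and partition potentials and puts them in closed form. It checks that node and partition gains agree by expanding binomial coefficients. It bounds each gain below by $1/c$. Finally, it compares $1/c$ with the range of the partition potential.

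\paragraph{\textbf{Counting pairs}}
The two budgets we use also underlie the objective of Veldt, Gleich and Wirth~\cite{vgw}, which charges $1-\gamma$ per external edge and $\gamma$ per internal non-edge. For Schelling games with linear utilities, Elkind et al.~\cite{schelling} note that the potential is determined by two pair counts and so takes $O(n^4)$ values. Their reasoning carries over to the CPM and already gives $O(n^4)$ moves for real $\gamma$. Theorems~\ref{thm:size} and~\ref{thm:K} should be measured against that bound.

\paragraph{\textbf{Congestion}}
The CPM game can also be read as load balancing with a reward for friends, a model studied by Anshelevich, Postl and Wexler~\cite{apw}. The sum over community sizes in our second proof is Rosenthal's potential~\cite{rosenthal}. Replacing real costs by small integers that respect their order is an idea of Ieong et al.~\cite{ieong}, developed by Ackermann, R\"oglin and V\"ocking~\cite{arv}. Those works use ranks. We use floors, which commute with adding an integer number of friends.

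\subsection{From the Constant Potts Model to Selfish Moves}
\label{sec:model}

Let $G$ be a simple undirected graph with $n$ nodes, $m$ edges and $\hat m=\binom n2-m$ non-edges. Its nodes are partitioned into communities $\mathcal C_1,\dots,\mathcal C_K$, possibly empty, of sizes $n_1,\dots,n_K$. Taking $K=n$ lets nodes isolate themselves freely. A pair of nodes is \emph{internal} if both lie in the same community.

Write $d_i^k$ and $\hat d_i^k$ for the numbers of neighbors and non-neighbors of node $i$ in $\mathcal C_k\setminus\{i\}$. At resolution $\gamma\in[0,1]$, the utility of $\mathcal C_k$ to $i$ is $(1-\gamma)d_i^k-\gamma\hat d_i^k$. When $i$ passes from $\mathcal C_B$ to $\mathcal C_A$, put $\Delta d=d_i^A-d_i^B$ and $\Delta\hat d=\hat d_i^A-\hat d_i^B$. Its \emph{gain} is
\begin{equation}
g=(1-\gamma)\,\Delta d-\gamma\,\Delta\hat d.
\label{eq:gain}
\end{equation}

\begin{definition}[Moves, Runs and Equilibria]
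A \textbf{move} is a change of community by one node with $g>0$. A \textbf{run} is a finite sequence of successive moves from any initial partition. An \textbf{equilibrium} is a partition that admits no move.
\end{definition}

\paragraph{\textbf{Reference Algorithm}}
Better-response dynamics makes moves until none is available. As in the proof in~\cite{fam}, convergence time means the number of moves, so our task is to bound the length of a run.

This covers Algorithm~1 of~\cite{fam}, which schedules moves in passes. Each pass starts with all nodes in a queue, each move enqueues fewer than $n$ nodes, and another pass follows only if some node moved. If runs have bounded length, the algorithm therefore halts. Its last pass examines every node without finding a move, so its output is an equilibrium.

\section{Analytical Contributions}
\label{sec:analytical}

Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:size} and~\ref{sec:K} then remove its dependence on the denominator. Throughout, a sum with no index ranges over the moves of a run.

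\subsection{Equilibrium Convergence}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\gamma=b/c$ with integers $0\le b\le c$ and $c\ge1$. Every run has at most $c\binom n2$ moves. Hence better-response dynamics reaches an equilibrium in $O(cn^2)$ moves.
\end{theorem}

The idea is to total the two terms of Eq.~\eqref{eq:gain} separately.

\begin{proof}
A move affects only the pairs that contain the mover. So $\sum\Delta d$ is the net change in the number of internal edges, which is at most $m$, and $\sum\Delta\hat d$ is the net change in the number of internal non-edges, which is at least $-\hat m$. Each $cg$ is a positive integer, so the number of moves $T$ satisfies
\[
T\;\le\;\sum cg\;=\;(c-b)\sum\Delta d-b\sum\Delta\hat d\;\le\;(c-b)\,m+b\,\hat m\;\le\;c\binom n2.\qedhere
\]
\end{proof}

\paragraph{\textbf{Extremal Resolutions}}
With $c=1$, the same line gives at most $m$ moves for $\gamma=0$ and at most $\hat m$ moves for $\gamma=1$. This also proves~\cite[Theorem~2]{fam}.

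\subsection{Arbitrary Resolution Parameters}
\label{sec:size}

When $c$ is large or $\gamma$ is irrational, a gain may be tiny, and we count differently. Suppose a move leaves a community of size $s$ and enters one of size $s'$, both sizes including the mover. Then $\Delta d+\Delta\hat d=s'-s$, and Eq.~\eqref{eq:gain} becomes
\begin{equation}
g=\Delta d-\gamma\,(s'-s).
\label{eq:gainsize}
\end{equation}

\begin{theorem}
\label{thm:size}
Let $\gamma\in[0,1]$ be real and put $M=m+n\lceil\gamma(n-1)\rceil$, so that $M<\frac32n^2$. For each integer $a$, a run has at most $M$ moves for which $\gamma(s-a)$ is an integer. Consequently, a run has at most $nM$ moves, and at most $cM$ moves if $\gamma=b/c$.
\end{theorem}

The proof rests on the fact that lowering an integer by any positive amount, however small, lowers its floor by at least one.

\begin{proof}
Let $f(j)=\lfloor\gamma(j-a)\rfloor$. For a given move, put $x=\gamma(s-a)$. By Eq.~\eqref{eq:gainsize}, $x-g=\gamma(s'-a)-\Delta d$, so
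\begin{equation}
\Delta d+f(s)-f(s')=\lfloor x\rfloor-\lfloor x-g\rfloor.
\label{eq:round}
\end{equation}
The right side is nonnegative, and it is at least $1$ when $x$ is an integer. It thus suffices to show that the left side sums to at most $M$.

As before, $\sum\Delta d\le m$. Next, a move replaces one term $f(s)$ by $f(s')$ in
\[
S=\sum_{k=1}^K\sum_{j=1}^{n_k}f(j).
\]
This sum always has $n$ terms, each between $f(1)$ and $f(n)$. Hence $\sum\bigl(f(s)-f(s')\bigr)$, the net decrease of $S$, is at most $n\bigl(f(n)-f(1)\bigr)\le n\lceil\gamma(n-1)\rceil$. This proves the first claim.

Every move is counted by the choice $a=s\in\{1,\dots,n\}$. If $\gamma=b/c$, it is also counted by the $a\in\{1,\dots,c\}$ congruent to $s$ modulo $c$.
\end{proof}

\paragraph{\textbf{Edge Density}}
The experiments in~\cite{fam} take $\gamma=m/\binom n2$. The denominator can then be of order $n^2$, in which case $O(cn^2)$ reads $O(n^4)$. For this resolution $\gamma(n-1)=2m/n$, so Theorem~\ref{thm:size} allows at most $n(3m+n)$ moves.

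\subsection{A Fixed Number of Communities}
\label{sec:K}

The standing assumption of~\cite{fam} is that $K$ is prescribed. If $K$ is constant, the factor $c$ can be dropped altogether.

\begin{theorem}
\label{thm:K}
For every real $\gamma\in[0,1]$, a run has at most $2Km+(K-1)n^2<2Kn^2$ moves.
\end{theorem}

Theorem~\ref{thm:size} rounds relative to each of the $n$ possible sizes. Here we round relative to the $K$ sizes present when the move is made.

\begin{proof}
Let $r(y)=\lfloor y\rfloor+\lceil y+\gamma\rceil$. This function is nondecreasing, and $r(y+1)=r(y)+2$. For an integer $z$ and for the current partition, respectively, define
\[
H(z)=\sum_{j=0}^{|z|-1}r(\gamma j),
\qquad
W=\sum_{k<\ell}H(n_k-n_\ell).
\]
For $j\ge0$ we have $0\le r(\gamma j)\le2j+1$. Thus $0\le H(z)\le z^2$, and
\[
0\le W\le\sum_{k<\ell}(n_k^2+n_\ell^2)\le(K-1)n^2.
\]
Also, $H(z+1)-H(z)=r(\gamma z)$ for every integer $z$. This is immediate for $z\ge0$, and for $z=-1-j<0$ it follows from $r(\gamma(-1-j))=-r(\gamma j)$.

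Consider a move from $\mathcal C_B$ to $\mathcal C_A$, and let $h_1,\dots,h_K$ be the community sizes with the mover removed. Since $H$ is even, inserting the mover into $\mathcal C_k$ adds $\sum_{\ell=1}^K r(\gamma(h_k-h_\ell))-r(0)$ to $W$. Put $x_\ell=\gamma(h_B-h_\ell)$. As $s'-s=h_A-h_B$, Eq.~\eqref{eq:gainsize} gives $\gamma(h_A-h_\ell)=x_\ell-g+\Delta d$. Comparing the insertions into $\mathcal C_A$ and $\mathcal C_B$, the change $\Delta W$ caused by the move satisfies
\[
2K\,\Delta d-\Delta W=\sum_{\ell=1}^K\bigl(r(x_\ell)-r(x_\ell-g)\bigr)\ge1.
\]
Indeed, every term is nonnegative, and the term $\ell=B$ is at least $1$ because $x_B=0$. Summing over the run and using $\sum\Delta d\le m$ and $\sum\Delta W\ge-(K-1)n^2$ gives the result.
\end{proof}

\subsection{Summary}

Table~\ref{tab:summary} compares the arguments. Each bound holds for every run, so it applies to best-response dynamics and to any rule for selecting nodes or breaking ties.

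\begin{table}[h]
\centering
\caption{Bounds on the number of moves, and the auxiliary objects each proof introduces.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Resolution} & \textbf{Bound} & \textbf{Auxiliary objects}\\
\midrule
\cite[Theorem~1]{fam} & $b/c$ & $2cn^2$ & community and partition potentials\\
Theorem~\ref{thm:main} & $b/c$ & $c\binom n2$ & counts of internal edges and non-edges\\
Theorem~\ref{thm:size} & real & $\frac32n^3$, and $\frac32cn^2$ if $\gamma=b/c$ & internal edges, rounded sizes\\
Theorem~\ref{thm:K} & real & $2Kn^2$ & internal edges, rounded size differences\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for the CPM hedonic game follows from adding up the friends and strangers exchanged during a run. Rounding before adding shows that the denominator of the resolution can be replaced by the number of nodes or the number of communities, so the dynamics takes polynomially many moves at every resolution.

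We have not proved matching lower bounds. It would be interesting to find the longest possible run when $K$ grows with $n$, and to learn whether best-response dynamics has a smaller worst case, as asked in~\cite{fam}.

\end{document}
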